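# Can the Estimate Beat the Population? The Hidden Hedge in Large Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large factor models are judged against an infeasible benchmark, the tangency portfolio built from the population moments of their factors. We ask whether this benchmark is an upper bound. It is not when characteristics are persistent and returns have a few pervasive factors. We derive the limiting distribution of the ridge stochastic discount factor when the number of managed portfolios is proportional to the training window. The trained model equals a fixed factor portfolio plus a Kalman filter on stock returns, and the filter survives however long the window is. With $K$ pervasive factors and characteristic autocorrelation $\rho$, its value is governed by $K(1-\rho)$, through a formula that we obtain exactly. When this product is small, the trained model hedges and times factors that no fixed combination of its portfolios spans. A one-factor economy with uninformative characteristics can display a virtue of complexity.

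## 1 Introduction

In the APT of Ross (1976), a few pervasive shocks move all stocks. Didisheim, Ke, Kelly, and Malamud (2024), hereafter DKKM, propose a rival many-factor theory, the AIPT. They combine $P$ characteristic-managed portfolios into a stochastic discount factor (SDF) by ridge regression on $T$ observations, and they characterize its performance as $P/T\to c$. Their yardstick is the portfolio one would hold if the factor moments were known. They call the shortfall from it "limits to learning."

We ask whether there must be a shortfall. Can the trained model beat the best fixed combination of its own factors, in a stationary economy and with an arbitrarily long window?

Two standard arguments suggest that it cannot. If $P$ is fixed, the estimate converges to a fixed portfolio. If the training data are independent of the evaluation date, the estimate is a fixed portfolio conditionally on those data. Neither argument covers a large model with persistent characteristics, and there the answer is yes.

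### 1.1 Hedging Behavior of Large Factor Models

Consider a characteristic that is unrelated to market betas. Its managed portfolio still has an accidental market exposure, because its cross-sectional covariance with betas is not exactly zero. The resulting risk is of the same order as the portfolio's idiosyncratic risk, however many stocks there are. No fixed combination of such portfolios removes it, because the exposures change sign over time.

Today's exposures, however, resemble those on the last few training dates. These dates have negligible influence on a small model. When $P$ is proportional to $T$, every date has leverage of order one. By overfitting the most recent dates, a large model hedges its current exposures.

### 1.2 Theoretical Findings

Theorem 1 gives the limiting distribution of the trained SDF for a general feature covariance and general stationary returns. The SDF is a static pricing model minus a Kalman forecast of that model's realization. The forecast vanishes when there is no pervasive factor, so DKKM's formulas are robust to persistence in that case.

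Theorem 2 solves an economy with $K$ unpriced pervasive factors. Performance depends on $K$ and the autocorrelation $\rho$ through $k=K(1-\rho)$. As $k$ falls from infinity to zero, the model passes from bearing all systematic risk to bearing none. It can overtake the population portfolio along the way.

Theorem 3 allows general factor distributions and risk premia. With few factors, the model learns their conditional SDF without observing the factors, their loadings, or the state variables. With many comparable factors, the population bound on pricing errors is restored.

Proposition 4 shows that a one-factor economy with uninformative characteristics reproduces the complexity curves of an AIPT calibration, up to a ceiling. A flat spectrum and a rising Sharpe ratio therefore do not establish that many factors are priced.

### 1.3 Literature Review

The theory of ridge SDFs is due to DKKM, building on Kelly, Malamud, and Zhou (2024). Kelly et al. (2026) extend it to learned features. In these papers the trained model is evaluated as a fixed portfolio. Daniel et al. (2020) and Kozak and Nagel (2023) show that characteristic portfolios carry unpriced risk, and they remove it with explicit hedges. We show that estimation alone can supply the hedge.

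The closest economic idea is Nagel's (2025). He shows that, in short windows, random features of persistent predictors produce volatility-timed momentum; see also Guo et al. (2026). Our windows grow without bound, and the gain in Theorem 2 arises in an economy with no momentum to exploit.

The closest statistical work is Atanasov, Zavatone-Veth, and Pehlevan (2024). They compute the risk of ridge regression with correlated Gaussian samples, a linear teacher, and independent label noise. They observe that a test point correlated with the sample makes the risk look optimistically low. Our equations (3) for $\xi$ and $\kappa$ are the separable-covariance equations that they also use. In our setting the correlation across dates is random and is generated by the returns being priced. We obtain the full limit law, and Theorems 2 and 3 have no counterpart in their analysis.

Several tools are borrowed. Gaussian resolvent calculus follows Pastur and Shcherbina (2011), and the Stein argument is in the spirit of Bellec and Zhang (2023). Decay of inverses of band matrices is classical (Demko, Moss, and Smith, 1984). The comparison of sequential and batch losses follows Zhdanov and Kalnishkan (2013). Vakili and Hassibi (2008) study large random Riccati recursions by Stieltjes transforms, and Goulet Coulombe (2025) writes time-varying-parameter models as ridge regressions by design.

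Section 2 sets up the model, Section 3 states the results, and Section 4 concludes. Proofs are in the Appendix.

## 2 Framework

### 2.1 Assets and Characteristics

Let $R_t\in\mathbb R^N$ be excess returns divided by $\sqrt N$. Let $S_t\in\mathbb R^{N\times P}$ be the characteristics known just before $R_t$ is realized. The managed portfolios earn $F_t=S_t'R_t$. We let $T\to\infty$ with $P/T\to c\in(0,\infty)$. The number of stocks may be fixed or may grow at any rate.

**Assumption 1.** *For a fixed $J$, we have $S_t=Y_tU+W_t\Psi^{1/2}$, where $Y_t\in\mathbb R^{N\times J}$. The entries of $W$ are independent stationary standard Gaussian processes with autocorrelation $\rho^{|t-s|}$, $\rho\in[0,1)$, and are independent of $(Y,R)$. The deterministic matrices $U$ and $\Psi\ge0$ have bounded norms. The eigenvalue distribution of $\Psi$ converges weakly to some $\pi\ne\delta_0$, and the matrix-valued measure $U\mathbf 1\{\Psi\in\cdot\}U'$ converges weakly.*

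The $J$ indices $Y_t$ carry all the information that characteristics have about returns. Returns may depend on them nonlinearly. Write $H_t=Y_t'R_t$.

**Assumption 2.** *The process $(Y_t,R_t)$ is stationary, and each moment of $|R_0|$ and $|H_0|$ is bounded in $T$. The array $(H_t,R_t'R_s)_{t,s}$ has a stationary limit in the following sense. For every bounded continuous function of finitely many entries, the average over $T$ consecutive shifts converges in probability to the expectation under the limit array.*

Any fixed ergodic market with finite moments qualifies. We use the same symbols for the limit array. The central object is

$$\Omega_{ts}=\rho^{|t-s|}R_t'R_s .$$

### 2.2 Estimator and Performance Metrics

The training dates are $-T,\dots,-1$. For $z>0$, DKKM's estimator is

$$\hat\lambda=\arg\min_\lambda\Big\{\frac1T\sum_{t=-T}^{-1}(1-\lambda'F_t)^2+z|\lambda|^2\Big\},\qquad \hat M_t=1-\hat\lambda'F_t .$$

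Date $0$ is the first out-of-sample date. We write

$$\mathsf m_1=\lim E[\hat M_0],\qquad \mathsf m_2=\lim E[\hat M_0^2],\qquad SR=\frac{1-\mathsf m_1}{\sqrt{\mathsf m_2-\mathsf m_1^2}} .$$

If $M^*$ is the tradable conditional SDF, then $E[(\hat M_0-M_0^*)^2]=E[\hat M_0^2]-E[M_0^{*2}]$. Up to a constant, $\mathsf m_2$ is therefore the squared Hansen and Jagannathan (1997) distance over all dynamic strategies.

### 2.3 Ross Economies

In a *Ross economy*, the entries of $S_t$ are independent standard Gaussian processes with autocorrelation $\rho^{|t-s|}$. For a unit vector $V$, we set $Y_t=S_tV$ and

$$\sqrt N\,R_t=\frac{\theta}{\sqrt N}\,Y_t+Bf_t+\varepsilon_t,\qquad B'B=NI_K,\qquad N\to\infty. \tag{1}$$

The $K$ pervasive factors $f_t$ are bounded, stationary, and ergodic, with $\phi^2=E|f_t|^2$. The shocks $\varepsilon_t$ are i.i.d. $N(0,I)$. The processes $S$, $f$, and $\varepsilon$ are independent. The case $K=0$, $\rho=0$ is DKKM's isotropic model.

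Appendix D verifies Assumptions 1 and 2. It also shows that the best fixed combination of the $P$ portfolios has, in the limit,

$$SR_{\rm pop}^2=\frac{\theta^2}{1+\phi^2},\qquad L_{\rm pop}:=\lim\min_\lambda E[(1-\lambda'F_0)^2]=\frac1{1+SR_{\rm pop}^2}. \tag{2}$$

The population portfolio thus bears systematic variance as though it were idiosyncratic, and it earns none of the premia on $f_t$.

## 3 Theoretical Behavior of Persistent Factor Models

### 3.1 The Ridge SDF as a Filter

Define the following limits, where $\Omega$ and the $T\times J$ matrix $H$ are restricted to the training dates:

$$\Xi(\kappa)=c\int\frac{\psi\,d\pi(\psi)}{z+\kappa\psi},\qquad \Gamma(\kappa)=\lim U(zI+\kappa\Psi)^{-1}U',$$

$$\mathcal C(\xi)=\lim\tfrac1T\operatorname{tr}\Omega(I+\xi\Omega)^{-1},\qquad \mathcal A(\xi,g)=\lim\tfrac1T(\mathbf 1-Hg)'(I+\xi\Omega)^{-1}(\mathbf 1-Hg).$$

Let $\xi>0$, $\kappa\geq 0$, and $g,\mu\in\mathbb R^J$ be the unique solution of

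$$\xi=\Xi(\kappa),\qquad\kappa=\mathcal C(\xi),\qquad g=\Gamma(\kappa)\mu,\qquad\mu=-\tfrac12\nabla_g\mathcal A(\xi,g). \tag{3}$$

With dots denoting derivatives, set

$$v=\frac{\dot\Xi(\kappa)\,\partial_\xi\mathcal A(\xi,g)-\mu'\dot\Gamma(\kappa)\mu}{1-\dot\Xi(\kappa)\dot{\mathcal C}(\xi)}. \tag{4}$$

For a sequence $y$ and a date $j\ge0$, define on the limit array

$$\mathcal T_jy=y_j-\lim_{l\to\infty}\xi\,\Omega_{j\mathcal I}(I+\xi\Omega_{\mathcal I\mathcal I})^{-1}y_{\mathcal I},\qquad\mathcal I=\{-l,\dots,-1\}.$$

**Theorem 1.** *Under Assumptions 1 and 2, these objects are well defined. Given the limit array, let $\zeta$ be a centered Gaussian process with covariance $\Omega$, and let*

$$M^0_t=1-g'H_t-\sqrt v\,\zeta_t .$$

*For each fixed $j\ge0$, $\hat M_j$ converges to $\mathcal T_jM^0$ in distribution and in its first two moments.*

The static SDF $M^0$ is what the trained coefficients would deliver on an independent copy of the economy. On the actual economy they deliver its filtered version.

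For fixed $N$, we have $\mathcal T_0y=y_0-\beta_0'R_0$, where $\beta$ follows the Kalman recursion

$$\begin{aligned}d_t&=1+\xi R_t'\Pi_tR_t,\\ \beta_{t+1}&=\rho\big[\beta_t+\xi\,\Pi_tR_t\,(y_t-\beta_t'R_t)/d_t\big],\\ \Pi_{t+1}&=\rho^2\big[\Pi_t-\xi\,\Pi_tR_tR_t'\Pi_t/d_t\big]+(1-\rho^2)I.\end{aligned}\tag{5}$$

This holds because $\xi^{-1}I+\Omega$ is the covariance of a regression on $R_t$ with AR(1) coefficients and noise variance $\xi^{-1}$. With $y=M^0$, the vector $R_t(y_t-\beta_t'R_t)$ lists each stock's realized pricing error. The trained model thus holds an overlay of individual stocks that chases its own recent pricing errors. The memory of this overlay does not depend on $T$.

If $\Omega=I$, as in (1) with $K=0$, the overlay is absent for every $\rho$. Then $z(1+\xi)$ is DKKM's implicit shrinkage, and the denominator of (4) is the reciprocal of one plus their complexity risk.

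### 3.2 Unpriced Factors

From here on we work with Ross economies. Limits in $K$ and $\rho$ are taken after the limit in $T$, $P$, and $N$.

**Theorem 2.** *Let $f_t$ be i.i.d. and uniform on the sphere of radius $\phi$. Fix $\theta,\phi,c,z>0$, and let $K\to\infty$ with $K(1-\rho)\to k\in(0,\infty)$. Let $0<n<x<\min(1,c)$ be the unique solution of*

$$z(x-n)=(c-x)(1-x),\qquad k\phi^2(x-n)=n(n+h),\qquad\text{where } h=\sqrt{k^2+n^2}. \tag{6}$$

*Set*

$$a=\frac1{1+\theta^2(x-n)/c},\qquad D=(1-x)\Big[x-\frac{(1-x)n^2}{h+n(1-n)}\Big].$$

*Then*

$$\mathsf m_1\to a,\qquad\mathsf m_2\to e^{h-k}a^2\Big[1+\frac{x}{c-x+D}\Big(\frac{\theta^2(x-n)}c+\frac D{1-x}\Big)\Big]. \tag{7}$$

Here $x$ is the number of effective parameters per observation, and $n$ is the part of it absorbed by the pervasive factors. At both ends of the range of $k$, formula (7) reduces to

$$SR^2=\frac{\Theta^4}{\Theta^2+c}\Big(1-\frac{x^2}c\Big),\qquad\Theta^2=\begin{cases}\theta^2/(1+\phi^2),&k\to\infty,\\ \theta^2,&k\to0.\end{cases}\tag{8}$$

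The first case is DKKM's formula applied to the population moments. The second is their formula for an economy from which systematic risk has been deleted.

Since $x\to0$ as $z\to\infty$, comparing (8) with (2) answers our question. **Whenever $c<\theta^2\phi^2$, the trained model has a higher Sharpe ratio than the population portfolio, provided that $z$ is large and $k$ is small enough.** In this economy, expected returns are exactly linear in the included characteristics, and past returns add nothing to the forecast. The gain comes entirely from hedging.

### 3.3 Priced Factors

**Theorem 3.**

*i. (Many factors.) Suppose that $E[f_0f_0'\mid f_{-1},f_{-2},\dots]\le\bar\lambda I$ and that $\epsilon:=\rho\sqrt{\bar\lambda/(1-\rho^2)}<1$. Then $\mathsf m_2\ge(1-\epsilon)^2L_{\rm pop}$ for all $c$ and $z$.*

*ii. (Few factors.) Let $f$ be adapted to a filtration $(\mathcal F_t)$. Let $M^f_t=1-w_t'f_t$ satisfy $E[M_t^ff_t\mid\mathcal F_{t-1}]=0$, with $w$ predictable and $(f,w)$ stationary. Fix $\theta,c,z$. Consider a sequence of economies with $K\ge1$, uniformly bounded $|f_t|$ and $|w_t|$, and*

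$$E[(M_0^f)^2]\to L,\qquad K(1-\rho)\to0,\qquad\frac{E|w_1-w_0|^2}{1-\rho}\to0 .$$

*Then $E[(\mathcal T_0\mathbf 1-M_0^f)^2]\to0$. Moreover, if $x\in(0,\min(1,c))$ solves $zx=(c-x)(1-x)$ and $a=(1+L\theta^2x/c)^{-1}$, then*

$$\mathsf m_1\to aL,\qquad\mathsf m_2\to a^2L\Big[1+\frac{x^2}{c-x^2}\Big(1+\frac{L\theta^2}c\Big)\Big].$$

For i.i.d. factors with $E[f_0f_0']=\phi^2I/K$, part i has $\epsilon^2\le\phi^2/(K(1-\rho))$. The same product therefore separates the two parts. A factor count is small if it is small relative to the lifetime of a characteristic.

In part ii, the weights $w_t$ may depend on state variables that the model never sees. For i.i.d. factors with maximal Sharpe ratio $\Theta_f$, the limit $z\to0$ with $c<1$ gives

$$SR^2=\frac{(1-c)\Theta^4}{\Theta^2+c},\qquad\Theta^2=\theta^2+\Theta_f^2 .$$

The usual estimation discount remains. It now applies to the maximal conditional Sharpe ratio of the whole economy, which exceeds that of the model's factors.

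### 3.4 Two Calibrations

#### 3.4.1 Calibration 1: Informative Characteristics

The table evaluates the per-period Sharpe ratio implied by (7), for $\theta=1$ and $z\to0$.

| $\phi^2$ | $c$ | Population | $k\to0$ | $k=0.001$ | $k=0.01$ | $k=0.1$ | $k\to\infty$ |
|---|---|---|---|---|---|---|---|
| 0.5 | 0.1 | 0.82 | 0.90 | 0.87 | 0.81 | 0.74 | 0.72 |
| 4 | 0.3 | 0.45 | 0.73 | 0.68 | 0.58 | 0.39 | 0.24 |

When a third of return variance is systematic, hedging alone overtakes the population portfolio only at very high persistence. When four fifths is systematic, the last column can understate the Sharpe ratio by a factor of three.

#### 3.4.2 Calibration 2: Uninformative Characteristics

Now let $\theta=0$. Characteristics are independent of returns, $E[F_t]=0$, and $E[F_tF_t']$ is a multiple of the identity. Fix $\rho$ and a process $\tilde f$ with $E|\tilde f_0|^2=1$, and set $f=\phi\tilde f$. Assume that the momentum return

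$$\mathrm{MOM}=\sum_{i\ge1}\rho^i\tilde f_{-i}'\tilde f_0$$

has positive mean and variance. For $\rho>0$, one nondegenerate i.i.d. factor with a nonzero premium suffices.

We compare this economy with DKKM's AIPT calibration, in which uncorrelated factors contribute equally to the squared Sharpe ratio. That calibration is (1) with $K=0$ and $\theta^2=\gamma c$. We choose $\gamma=\phi^2E[\mathrm{MOM}]$.

**Proposition 4.** *As $\phi\to0$, uniformly over all $c>0$ and $z>0$, the ratio of expected returns in the two economies is $1+O(\phi^2)$, and*

$$SR^{-2}=(1+O(\phi^2))\big(SR_{\rm AIPT}^{-2}+SR_{\rm MOM}^{-2}\big).$$

The rising mean, the volatility spike at $c=1$, and the double ascent of the Sharpe ratio all carry over. The curves separate only as the Sharpe ratio approaches that of momentum.

## 4 Conclusion

The population tangency portfolio does not bound the performance of a large factor model. With persistent characteristics, such a model contains a filter that hedges and times pervasive factors. The filter is most effective when those factors are few.

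Our results assume that the uninformative directions are Gaussian with a common autocorrelation. We have not measured how much of DKKM's empirical performance the filter explains. Theorem 1 suggests a way to do so. The filter decays geometrically in the gap $j$ between training and evaluation, whereas the law of the static SDF does not depend on $j$. In a stationary economy, plotting performance against this gap separates the two.

## References

Atanasov, A., J. A. Zavatone-Veth, and C. Pehlevan, "Risk and cross validation in ridge regression with correlated samples," arXiv:2408.04607, 2024.

Bellec, P. C. and C.-H. Zhang, "Debiasing convex regularized estimators and interval estimation in linear models," *Annals of Statistics*, 2023, *51*.

Daniel, K., L. Mota, S. Rottke, and T. Santos, "The cross-section of risk and returns," *Review of Financial Studies*, 2020, *33*.

Demko, S., W. F. Moss, and P. W. Smith, "Decay rates for inverses of band matrices," *Mathematics of Computation*, 1984, *43*.

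Didisheim, A., S. Ke, B. T. Kelly, and S. Malamud, "APT or 'AIPT'? The surprising dominance of large factor models," NBER Working Paper 33012, 2024.

Goulet Coulombe, P., "Time-varying parameters as ridge regressions," *International Journal of Forecasting*, 2025.

Guo, H., J. Huang, R. Li, and Y. Yu, "(Mis)understanding benign overfitting in equity return prediction," arXiv:2608.23761, 2026.

Hansen, L. P. and R. Jagannathan, "Assessing specification errors in stochastic discount factor models," *Journal of Finance*, 1997, *52*.

Kelly, B., B. Kuznetsov, S. Malamud, and Y. Zhang, "Large and deep factor models," arXiv:2402.06635, version of June 2026.

Kelly, B., S. Malamud, and K. Zhou, "The virtue of complexity in return prediction," *Journal of Finance*, 2024, *79*.

Kozak, S. and S. Nagel, "When do cross-sectional asset pricing factors span the stochastic discount factor?" NBER Working Paper 31275, 2023.

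Nagel, S., "Seemingly virtuous complexity in return prediction," NBER Working Paper 34104, 2025.

Pastur, L. and M. Shcherbina, *Eigenvalue Distribution of Large Random Matrices*, American Mathematical Society, 2011.

Ross, S. A., "The arbitrage theory of capital asset pricing," *Journal of Economic Theory*, 1976, *13*.

Vakili, A. and B. Hassibi, "A Stieltjes transform approach for studying the steady-state behavior of random Lyapunov and Riccati recursions," *IEEE Conference on Decision and Control*, 2008.

Zhdanov, F. and Y. Kalnishkan, "An identity for kernel ridge regression," *Theoretical Computer Science*, 2013, *473*.

# Appendix

## A Road Map

- Section B shows that the filter is local in time, uniformly in $N$.
- Section C proves Theorem 1.
- Section D specializes it to Ross economies.
- Sections E, F, and G prove Theorem 2, Theorem 3, and Proposition 4.

## B Auxiliary Results

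Let $\mathcal P$ be the operator on $\ell^2(\mathbb Z;\mathbb R^N)$ with blocks $\rho^{|t-s|}I$. Its inverse is tridiagonal, with diagonal $(1+\rho^2)/(1-\rho^2)$ and off-diagonal $-\rho/(1-\rho^2)$. For a finite set of dates $\mathcal I$, let $\mathcal V$ be block diagonal with blocks $\mathbf 1\{t\in\mathcal I\}R_tR_t'$, and put

$$\mathcal G^{\mathcal I}=(\mathcal P^{-1}+\xi\mathcal V)^{-1}.$$

This operator decreases as $\mathcal I$ grows and lies between $0$ and $\mathcal P$. Hence all its blocks have norm at most one.

**Lemma 1.** *Let $\varrho=2\rho/(1+\rho^2)$. Then $\|\mathcal G^{\mathcal I}_{ts}\|\le\varrho^{|t-s|}/(1-\varrho)$. If $\mathcal I$ and $\mathcal J$ agree on $[t-l,t+l]$, then*

$$\|\mathcal G_{ts}^{\mathcal I}-\mathcal G_{ts}^{\mathcal J}\|\le2\varrho^{\max(l,|t-s|)}/(1-\varrho).$$

*For $s\in\mathcal I$ and any $t$,*

$$\big[\Omega_{t\mathcal I}(I+\xi\Omega_{\mathcal I\mathcal I})^{-1}\big]_s=R_t'\mathcal G^{\mathcal I}_{ts}R_s. \tag{9}$$

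*Proof.* Write $\mathcal P^{-1}+\xi\mathcal V=\mathcal B-\mathcal O$, where $\mathcal B$ is the block diagonal part. Then $\|\mathcal B^{-1}\|\le1$ and $\|\mathcal B^{-1}\mathcal O\|\le\varrho$, so $\mathcal G=\sum_i(\mathcal B^{-1}\mathcal O)^i\mathcal B^{-1}$. The $(t,s)$ block of the $i$th term vanishes for $i<|t-s|$ and involves only dates within distance $i$ of $t$. Both bounds follow.

Let $\mathsf R$ map the unit vector of date $s\in\mathcal I$ to $R_s$, placed at date $s$. Then $\mathcal V=\mathsf R\mathsf R'$ and $\Omega_{\mathcal I\mathcal I}=\mathsf R'\mathcal P\mathsf R$. Equation (9) follows from the identity $\mathcal G\mathsf R=\mathcal P\mathsf R(I+\xi\mathsf R'\mathcal P\mathsf R)^{-1}$. ∎

The resulting bounds on (9) involve only inner products, so they also hold for the limit array. They define $\mathcal T_j$ as an absolutely convergent series. The second bound also extends $\mathcal G^{\mathcal I}$ to infinite sets $\mathcal I$.

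**Lemma 2.** *The limits $\mathcal C$ and $\mathcal A$ exist in probability, locally uniformly in $\xi>0$ and $g$. They are deterministic and smooth, and they depend only on the law of the limit array.*

*Proof.* Use $(I+\xi\Omega)^{-1}=I-\xi\Omega(I+\xi\Omega)^{-1}$ to write each quantity as an average over rows $t$. For all but $2l$ rows, replace the training window by $[t-l,t+l]$. By Lemma 1, this changes the summand by $O(l\varrho^l)$ in every $L^p$, uniformly in $T$.

The new summand is a continuous, polynomially bounded function of finitely many array entries. Its average converges by Assumption 2 and uniform integrability. Letting $l\to\infty$ gives pointwise convergence in $L^1$.

The expectations are analytic and uniformly bounded on $\operatorname{Re}\xi>0$, so the limits are analytic by Vitali's theorem. Both quantities are monotone in $\xi$, and $\mathcal A$ is quadratic in $g$. Convergence is therefore locally uniform. ∎

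## C Proof of Theorem 1

Let $\mathbb E$ denote expectation given $(Y,R)$. Write $Z\prec\delta_T$ if $\|Z\|_{L^p}=O(T^\epsilon\delta_T)$ for all $p$ and all $\epsilon>0$. By Assumption 2, the maxima over the sample of $|R_t|$, $|H_t|$, and the absolute row sums of $\Omega$ are $\prec1$.

The $T\times P$ training matrix is $F=HU+X$, where the rows of $X$ are $X_t=\Psi^{1/2}W_t'R_t$. Given $(Y,R)$, these vectors are centered Gaussian with $\mathbb E[X_tX_s']=\Omega_{ts}\Psi$.

### C.1 The Fixed Point

The first two equations in (3) are equivalent to

$$1=c\int\frac{\psi\,d\pi(\psi)}{z\xi+\xi\mathcal C(\xi)\psi}.$$

Since $\xi\mathcal C(\xi)$ is nondecreasing and vanishes at zero, the right side decreases strictly from $\infty$ to $0$. The solution is therefore unique. Also $-\xi\dot{\mathcal C}\le\kappa$ and $-\kappa\dot\Xi<\xi$, so $\dot\Xi\dot{\mathcal C}<1$.

The equations for $g$ form a linear system. Its matrix is the identity plus a product of two positive semidefinite matrices, and so is invertible.

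### C.2 The Resolvent

Let $Q=(zI+F'F/T)^{-1}$ and $\tilde Q=I-FQF'/T$. Then

$$\mathcal R:=\begin{pmatrix}I&F/\sqrt T\\F'/\sqrt T&-zI\end{pmatrix}^{-1}=\begin{pmatrix}\tilde Q&FQ/\sqrt T\\QF'/\sqrt T&-Q\end{pmatrix}.$$

Any symmetric block matrix with upper block $\ge I$ and lower block $\le-zI$ has an inverse of norm at most $1/\min(1,z)$. To see this, multiply it by $\operatorname{diag}(I,-I)$ and take the symmetric part.

It follows that $\mathcal R$ is Lipschitz in Frobenius norm, with constant $\prec T^{-1/2}$, as a function of the standard Gaussian matrix underlying $X$. Define

$$\hat\xi=\tfrac1T\operatorname{tr}\Psi Q,\qquad\hat\kappa=\tfrac1T\operatorname{tr}\Omega\tilde Q,\qquad\bar\xi=\mathbb E\hat\xi,\qquad\bar\kappa=\mathbb E\hat\kappa .$$

Gaussian concentration gives $|\hat\xi-\bar\xi|+|\hat\kappa-\bar\kappa|\prec T^{-1}$.

Let $\mathcal X$ be the part of $\mathcal R^{-1}$ that is linear in $X$. Gaussian integration by parts gives $\mathbb E[\mathcal X\mathcal R]=-\mathbb E[\mathcal S\mathcal R]$, where

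$$\mathcal S=\begin{pmatrix}-\hat\xi\Omega&\Omega\mathcal R_{12}\Psi/T\\\Psi\mathcal R_{21}\Omega/T&\hat\kappa\Psi\end{pmatrix}.$$

Substituting this into $\mathbb E[\mathcal R^{-1}\mathcal R]=I$ yields $\|\mathbb E\mathcal R-\bar{\mathcal R}\|\prec T^{-1}$, where

$$\bar{\mathcal R}=\begin{pmatrix}I+\bar\xi\Omega&HU/\sqrt T\\U'H'/\sqrt T&-zI-\bar\kappa\Psi\end{pmatrix}^{-1}.$$

By concentration again, for all $(Y,R)$-measurable unit vectors $\nu_1,\nu_2$,

$$\nu_1'(\mathcal R-\bar{\mathcal R})\nu_2\prec T^{-1/2}. \tag{10}$$

The off-diagonal blocks of $\bar{\mathcal R}^{-1}$ have rank at most $J$, so they are negligible in normalized traces. Hence $\bar\xi=\Xi(\bar\kappa)+o_p(1)$. Since $0\le\bar\kappa\le\operatorname{tr}\Omega/T$, the variable $\bar\xi$ lies in a fixed compact subset of $(0,\infty)$ with probability tending to one. Lemma 2 then gives $\bar\kappa=\mathcal C(\bar\xi)+o_p(1)$. By uniqueness, $(\bar\xi,\bar\kappa)\to(\xi,\kappa)$ in probability.

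### C.3 The Static SDF

Let $r=\mathbf 1-F\hat\lambda$, so that $\mathcal R(\mathbf 1/\sqrt T,0)=(r/\sqrt T,\hat\lambda)$. Define $(\bar r,\bar\lambda)$ in the same way from $\bar{\mathcal R}$. With $\bar g=U\bar\lambda$,

$$\bar r=(I+\bar\xi\Omega)^{-1}(\mathbf 1-H\bar g),\qquad\bar g=U(zI+\bar\kappa\Psi)^{-1}U'H'\bar r/T. \tag{11}$$

By (10) and Lemma 2, the following limits hold in probability:

$$\hat g:=U\hat\lambda\to g,\qquad \mathbf 1'r/T\to\mathcal A(\xi,g)+2g'\mu-\mu'\Gamma(\kappa)\mu .$$

Note that $\mathbf 1'r/T$ is the minimum of the ridge objective.

To find the limit of $\hat v=\hat\lambda'\Psi\hat\lambda$, add $\epsilon\lambda'\Psi\lambda$ to that objective, with $|\epsilon|$ small. The preceding argument applies with $zI+\epsilon\Psi$ in place of $zI$. The minimum converges to

$$\Phi(\epsilon)=\mathcal A(\Xi(\kappa_\epsilon),g_\epsilon)+2g_\epsilon'\mu_\epsilon-\mu_\epsilon'\Gamma(\kappa_\epsilon)\mu_\epsilon,\qquad\kappa_\epsilon=\epsilon+\mathcal C(\Xi(\kappa_\epsilon)),$$

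where $(g_\epsilon,\mu_\epsilon)$ is the stationary point of this expression. The implicit function theorem and stationarity show that $\dot\Phi(0)$ equals (4). The finite-sample minimum is concave in $\epsilon$, with derivative $\hat v$ at zero. Therefore $\hat v\to v$ in probability. Both $\hat g$ and $\hat v$ are bounded, since $|\hat\lambda|^2\le1/z$.

### C.4 The Out-of-Sample Date

Let $\mathcal I$ be the training window. Define $(Y,R)$-measurable weights on $\mathcal I\cup\{j\}$ by

$$\ell_j=1,\qquad\ell_{\mathcal I}=-\bar\xi(I+\bar\xi\Omega_{\mathcal I\mathcal I})^{-1}\Omega_{\mathcal Ij}.$$

Put $e=\sum_t\ell_tX_t$, $q=(\Omega\ell)_{\mathcal I}$, and $\varsigma^2=\ell'\Omega\ell$. For $y\in\mathbb R^T$, let

$$\lambda(y)=QF'y/T,\qquad r(y)=\tilde Qy,\qquad Z(y)=e'\lambda(y)-\bar\xi q'r(y).$$

The weights satisfy $\ell_{\mathcal I}=-\bar\xi q$. Summing $\ell_t\hat M_t$ over $t$ therefore gives the exact identity

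$$\hat M_j=\sum_t\ell_t(1-\hat g'H_t)-Z(\mathbf 1). \tag{12}$$

We show that $Z(\mathbf 1)$ is asymptotically $N(0,v\varsigma^2)$ given $(Y,R)$.

*Preliminary bounds.* By Lemma 1, $\varsigma^2$ and $\sum_t|\ell_t|(1+|H_t|)$ are bounded in every $L^p$, and $\|q\|_1\prec1$. Lemma 1 and (11) give $\|\bar r\|_\infty\prec1$, so (10) implies $q'r\prec1$. We also have

$$|e|+|QF'q|\prec\sqrt T,\qquad|\lambda(y)|\le|y|/\sqrt{zT},\qquad|r(y)|\le|y| .$$

*A Stein identity.* For $\nu\in\mathbb R^P$, let $\partial_\nu$ differentiate along the direction $dX=q(\Psi\nu)'$, $de=\varsigma^2\Psi\nu$. Gaussian integration by parts then reads $\mathbb E[(e'\nu)\,G]=\mathbb E[\partial_\nu G]$ for smooth $G$ of polynomial growth. Differentiating the normal equations gives

$$\partial_\nu\lambda(y)=\tfrac1T\big(q'r(y)\big)Q\Psi\nu-\big(\nu'\Psi\lambda(y)\big)\lambda(q),$$

$$\partial_\nu r(y)=-\tfrac1T\big(q'r(y)\big)FQ\Psi\nu-\big(\nu'\Psi\lambda(y)\big)r(q).$$

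Apply integration by parts to each coordinate of $e'\lambda(y)$. For $(Y,R)$-measurable $y$ and a smooth test function $\varphi$, we obtain

$$\mathbb E[Z(y)\varphi(Z(y))]=\mathbb E[\delta(y)\varphi(Z(y))]+\mathbb E[\sigma(y)\dot\varphi(Z(y))], \tag{13}$$

where

$$\delta(y)=(\hat\xi-\bar\xi)\,q'r(y)-\lambda(y)'\Psi\lambda(q),$$

$$\sigma(y)=\lambda(y)'\Psi\lambda(y)\,\big(\varsigma^2-Z(q)\big)+\tfrac1T\,q'r(y)\,(e+\bar\xi F'q)'Q\Psi\lambda(y).$$

*Normal approximation.* First take $y=q$. The preliminary bounds give $Z(q)\prec1$ and $\delta(q),\sigma(q)\prec T^{-1}$. Choosing $\varphi(Z)=Z$ in (13) shows that $Z(q)\to0$ in $L^2$.

Next take $y=\mathbf 1$. Then $\delta(\mathbf 1)\prec T^{-1/2}$, and the last term of $\sigma(\mathbf 1)$ is also $\prec T^{-1/2}$. Hence $\sigma(\mathbf 1)-v\varsigma^2\to0$ in $L^2$. By (13), the conditional characteristic function $\chi(\omega)=\mathbb E\exp(i\omega Z(\mathbf 1))$ satisfies

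$$|\dot\chi(\omega)+\omega v\varsigma^2\chi(\omega)|\le\mathbb E|\delta(\mathbf 1)|+|\omega|\,\mathbb E|\sigma(\mathbf 1)-v\varsigma^2| .$$

Integrating gives $\chi(\omega)-\exp(-\omega^2v\varsigma^2/2)\to0$ in $L^1$.

*Conclusion.* Truncate the window to its last $l$ dates by Lemma 1, apply Assumption 2 and $\bar\xi\to\xi$, and let $l\to\infty$. This shows that $(\sum_t\ell_t,\sum_t\ell_tH_t,\varsigma^2)$ converges in law to its counterpart on the limit array. By (12), $\hat M_j$ converges in law to $\mathcal T_jM^0$.

Finally, choosing $\varphi(Z)=Z^3$ in (13) with $y=\mathbf 1$ gives

$$\|Z\|_4^4\le\|\delta\|_4\|Z\|_4^3+3\|\sigma\|_2\|Z\|_4^2 .$$

Thus $\hat M_j$ is bounded in $L^4$, and its first two moments converge. ∎

## D Properties of Ross Economies

Assumption 1 holds with $U=V'$ and $\Psi=I-VV'$. In (1), $B'Y_t/\sqrt N$ is a standard Gaussian AR(1) process in $\mathbb R^K$. The variables $Y_t'\varepsilon_t/|Y_t|$ are i.i.d. standard normal and independent of $(Y,f)$. Together with $f$, these form an ergodic process whose law does not depend on $N$. Up to errors that are $O(N^{-1/2})$ in every $L^p$,

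$$\Omega=I+\Omega^f,\qquad\Omega^f_{ts}=\rho^{|t-s|}f_t'f_s,\qquad H_t=\theta+\tilde\zeta_t,$$

where $\tilde\zeta\sim N(0,\Omega)$ given $f$. This verifies Assumption 2.

Since $\mathbb EX_0=0$, the best fixed $\lambda$ is proportional to $V$. The variable $H_0$ has limiting mean $\theta$ and variance $1+\phi^2$, which gives (2).

Let $\alpha(\xi)=\mathcal A(\xi,0)$. Then

$$\Xi(\kappa)=\frac c{z+\kappa},\qquad\Gamma=\frac1z,\qquad\mathcal A(\xi,g)=(1-\theta g)^2\alpha(\xi)+g^2\mathcal C(\xi).$$

With $a=1-\theta g$ and $b^2=g^2+v$, equations (3) and (4) become

$$\xi z+\xi\mathcal C=c,\qquad a=\frac1{1+\theta^2\xi\alpha/c},\qquad b^2=a^2\,\frac{\theta^2\xi^2\alpha^2/c-\xi^2\dot\alpha}{c+\xi^2\dot{\mathcal C}}. \tag{14}$$

The static SDF has the law of $a-b\zeta_t$. From now on, let $\ell$ be the weights of $\mathcal T_0$, and put $u=\mathcal T_0\mathbf 1$ and $\varsigma^2=\ell'\Omega\ell$. Theorem 1 gives

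$$\mathsf m_1=aE[u],\qquad\mathsf m_2=a^2E[u^2]+b^2E[\varsigma^2]. \tag{15}$$

Let $\eta=\xi/(1+\xi)$, so that $I+\xi\Omega=(1+\xi)(I+\eta\Omega^f)$. Then $\mathcal T_0$ is the filter (5) with $(f,\eta)$ in place of $(R,\xi)$. We make the same replacement in $\mathcal G$. The filter started at date $-l$ from $(\beta,\Pi)=(0,I)$ has

$$\Pi_t=\mathcal G_{tt}^{[-l,t)},\qquad\beta_t=\eta\sum_{-l\le s<t}\mathcal G^{[-l,t)}_{ts}f_sy_s .$$

By Lemma 1, it has a stationary limit as $l\to\infty$.

Define $\mathcal C^f(\eta)=E[f_0'\mathcal G_{00}^{\mathbb Z}f_0]$, which is at most $E[f_0'\Pi_0f_0]$. We use four identities:

$$\begin{aligned}(1+\xi)(1-\xi\mathcal C)&=1-\eta\,\mathcal C^f,& (1+\xi)\alpha&=E[u^2/d_0],\\ E\log d_0&=\int_0^\eta\mathcal C^f,& |\ell|^2+\xi\varsigma^2&=(1+\xi)d_0.\end{aligned}\tag{16}$$

The first follows from (9). For the next two, let $u_t$ be the innovations of the input $\mathbf 1$. The Cholesky factorization gives $\mathbf 1'(I+\eta\Omega^f)^{-1}\mathbf 1=\sum_tu_t^2/d_t$ and $\det(I+\eta\Omega^f)=\prod_td_t$, and we pass to time averages. The last identity expresses $\ell'(I+\xi\Omega)\ell$ as a Schur complement. Together with $\Omega\ge I$ and $|\ell|\ge1$, it implies

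$$1\le\varsigma^2\le1+f_0'\Pi_0f_0. \tag{17}$$

**Lemma 3.** *For any input $y$, we have $|\beta_0|^2\le\eta\sum_{i\ge1}\rho^{2i}y_{-i}^2$.*

*Proof.* Let $\beta^+$ and $\Pi^+$ be the bracketed terms in (5). Completing the square gives

$$\beta^{+\prime}(\Pi^+)^{-1}\beta^+=\beta_t'\Pi_t^{-1}\beta_t+\eta y_t^2-\eta(y_t-\beta_t'f_t)^2/d_t .$$

Since $\Pi^+\le\Pi_{t+1}\le I$, we obtain $\beta_{t+1}'\Pi_{t+1}^{-1}\beta_{t+1}\le\rho^2(\beta_t'\Pi_t^{-1}\beta_t+\eta y_t^2)$. Iterate from $\beta_{-l}=0$ and let $l\to\infty$. ∎

In Sections E and F we find pointwise limits of $\alpha$ and $\mathcal C$ along sequences of economies. These functions are convex and their limits are smooth, so their derivatives converge locally uniformly. The solution $\xi$ of (14) converges by monotonicity. All estimates below are uniform for $\eta$ in compact subsets of $(0,1)$, so we may pass to the limit in (14) and (15).

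## E Proof of Theorem 2

Put $\tau=\eta\phi^2$. For $s\in\mathcal I$, let $\mathcal G^{(s)}=\mathcal G^{\mathcal I\setminus\{s\}}$ and $d_s^*=1+\eta f_s'\mathcal G_{ss}^{(s)}f_s\in[1,1+\tau]$. The Sherman–Morrison formula gives $\mathcal G_{ts}f_s=\mathcal G_{ts}^{(s)}f_s/d_s^*$.

**Step 1: Concentration.** Removing date $s$ raises $\operatorname{tr}\mathcal G_{00}$ by

$$\Delta_s=\eta|\mathcal G_{0s}^{(s)}f_s|^2/d_s^*=\eta d_s^*|\mathcal G_{0s}f_s|^2 .$$

The first expression shows that $\Delta_s\le\tau$. The second shows that

$$\sum_s\Delta_s\le(1+\tau)\operatorname{tr}(\mathcal G\,\eta\mathcal V\,\mathcal G)_{00}\le(1+\tau)K .$$

By the Efron–Stein inequality, $\operatorname{Var}(\operatorname{tr}\mathcal G_{00}^{\mathcal I})\le\tau(1+\tau)K$ for every finite $\mathcal I$. Lemma 1 extends this to infinite $\mathcal I$.

A quadratic form in $f_0$ with an independent matrix of norm at most one has conditional variance $O(1/K)$. Therefore both $d_0$ and $d_0^*$ have variance $O(1/K)$.

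**Step 2: The interior of the sample.** Take $\mathcal I=\mathbb Z$. Let

$$\gamma_s=\tfrac1KE\operatorname{tr}\mathcal G_{s0},\qquad m=E[1/d_0^*]=1-\eta\,\mathcal C^f .$$

Removing one date changes the trace of any block by at most two. Step 1 thus gives $m=(1+\tau\gamma_0)^{-1}+O(K^{-1/2})$. It also gives, uniformly in $s$,

$$\tfrac1KE\operatorname{tr}(\eta\mathcal V\mathcal G)_{s0}=\tfrac\eta KE\big[f_s'\mathcal G_{s0}^{(s)}f_s/d_s^*\big]=\epsilon\big(\gamma_s+O(K^{-1/2})\big),\qquad\epsilon=\frac{\tau m}K .$$

Take normalized traces in $(\mathcal P^{-1}+\eta\mathcal V)\mathcal G=I$. With $\mathcal P$ now scalar,

$$\big[(\mathcal P^{-1}+\epsilon)\gamma\big]_s=\mathbf 1\{s=0\}+\epsilon\,O(K^{-1/2}).$$

By diagonal dominance, $(\mathcal P^{-1}+\epsilon)^{-1}$ has norm at most $1/\epsilon$ on $\ell^\infty$. Computing its diagonal entry by Fourier inversion, we get

$$\gamma_0=\Big[\Big(1+\epsilon\frac{1+\rho}{1-\rho}\Big)\Big(1+\epsilon\frac{1-\rho}{1+\rho}\Big)\Big]^{-1/2}+O(K^{-1/2}).$$

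Every limit point therefore satisfies $\gamma_0^{-2}=1+2\tau m/k$ and $n:=1-m=\tau m\gamma_0$. Eliminating $\tau m$ gives $\gamma_0^{-1}=(n+h)/k$. Hence

$$\tau=\frac{n(n+h)}{k(1-n)},\qquad\frac{d\log\tau}{dn}=\frac1{n(1-n)}+\frac1h. \tag{18}$$

This determines $n\in(0,1)$ uniquely, so $\eta\,\mathcal C^f\to n$.

**Step 3: The end of the sample.** We have $\mathcal C^f\le\phi^2$. By (16), (18), and dominated convergence,

$$E\log d_0\to\int n\,d\log\tau=-\log(1-n)+h-k .$$

By Step 1, $d_0\to e^{h-k}/(1-n)$ in every $L^p$.

The law of $f$ is invariant under sign changes at individual dates, and these conjugate $\Omega$ by diagonal sign matrices. Consequently

$$E[u]=1,\qquad E[u^2]=E|\ell|^2,\qquad\alpha=1-\xi\mathcal C .$$

By (16), $E[u^2/d_0]\to1-n$. Lemma 3 with $y=\mathbf 1$ gives $|\beta_0|^2=O(K)$. Since $f_0$ is spherical and independent of $\beta_0$, the variable $u=1-\beta_0'f_0$ is bounded in $L^4$. We conclude that $E[u^2]\to e^{h-k}$.

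**Step 4: Assembly.** Let $x=\lim\xi\mathcal C=1-(1-n)/(1+\xi)$. In the limit,

$$\alpha=1-x,\qquad\xi=\frac{x-n}{1-x},\qquad\eta=\frac{x-n}{1-n}.$$

The first equations of (14) and (18) become (6). The solution is unique, because the second equation of (6) makes both $x$ and $x-n$ increasing in $n$.

Differentiating $\log(1-x)$ and using (18) gives

$$\xi\dot x=(1-x)\Big[\eta+(1-\eta)\frac{nh}{h+n(1-n)}\Big]=D .$$

Hence $-\xi^2\dot\alpha\to\xi D$ and $\xi^2\dot{\mathcal C}\to D-x$. The last identity in (16) gives $E[\varsigma^2]\to e^{h-k}x/(x-n)$. Substituting into (14) and (15) proves (7). ∎

## F Proof of Theorem 3

**Part i.** Realize $\zeta_t$ as $\omega_t'f_t+e_t$, where $\omega$ is a standard Gaussian AR(1) process and $e$ is standard Gaussian white noise, both independent of $f$. For the input $M^0=a-b\zeta$, the vector $\beta_0$ depends only on $(\omega,e)$ and past factors. By Lemma 3 and $\eta<1$,

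$$E[(\beta_0'f_0)^2]\le\bar\lambda E|\beta_0|^2\le\epsilon^2E[(M_0^0)^2].$$

The triangle inequality gives $\mathsf m_2\ge(1-\epsilon)^2E[(M_0^0)^2]$. Finally, $E[(M_0^0)^2]\ge E[(1-gH_0)^2]\ge L_{\rm pop}$.

**Part ii.** Take expected traces in the recursion for $\Pi$. Stationarity gives

$$\rho^2\eta\,E\big[|\Pi_0f_0|^2/d_0\big]\le K(1-\rho^2)\to0 .$$

Since $d_0$ and $f_0$ are bounded, $f_0'\Pi_0f_0\to0$ in every $L^p$. By (16) and (17), it follows that $d_0\to1$, $\varsigma^2\to1$, and $\mathcal C\to1/(1+\xi)$.

Next, the dual form of ridge regression gives

$$\mathbf 1'(I+\eta\Omega^f)^{-1}\mathbf 1=\min_{(\nu_t)}\Big\{\sum_t(1-\nu_t'f_t)^2+\frac{|\nu_{-T}|^2}\eta+\sum_{t>-T}\frac{|\nu_t-\rho\nu_{t-1}|^2}{\eta(1-\rho^2)}\Big\}.$$

Choose $\nu_t=w_t$, take expectations, and divide by $T$. Writing $M=M_0^f$, we obtain

$$E[u^2/d_0]\le E[M^2]+\frac{(1-\rho)^2E|w_0|^2+\rho E|w_1-w_0|^2}{\eta(1-\rho^2)}=E[M^2]+o(1).$$

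Let $\Delta=u-M=(w_0-\beta_0)'f_0$. The vector $w_0-\beta_0$ is $\mathcal F_{-1}$-measurable, so $E[M\Delta]=0$. Therefore

$$E[\Delta^2/d_0]=E[u^2/d_0]-E[M^2]+E\big[(M^2+2M\Delta)(1-1/d_0)\big]\le o(1)\,(1+\|\Delta\|_2).$$

Since $d_0$ is bounded, $\|\Delta\|_2\to0$.

We have $E[M]=E[M^2]$, so both $E[u]$ and $E[u^2]$ tend to $L$. By (16), $\alpha\to L/(1+\xi)$. Substituting into (14) and (15) with $x=\xi/(1+\xi)$ completes the proof. ∎

## G Proof of Proposition 4

Write $\simeq$ for equality up to a factor $1+O(\phi^2)$ that is uniform in $c$ and $z$. Let $\xi_0$ solve $\xi_0z+\xi_0/(1+\xi_0)=c$, and put $x=\xi_0/(1+\xi_0)$. By (14) and (15), the AIPT calibration has

$$1-\mathsf m_1=\frac{\gamma x}{1+\gamma x},\qquad SR^2_{\rm AIPT}=\frac{\gamma^2(c-x^2)}{1+\gamma}.$$

In the economy with $\theta=0$, we have $a=1$. The absolute row sums of $\Omega^f$ are at most $\epsilon=O(\phi^2)$. Hence $\alpha$ and $\mathcal C$ are averages of $(1+\xi\omega)^{-1}$ and $\omega(1+\xi\omega)^{-1}$, respectively, over $\omega\in[1,1+\epsilon]$.

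The first equation of (14) then gives $\xi\le\xi_0\le(1+\epsilon)\xi$. It follows that $\eta\simeq x$ and $-\xi^2\dot\alpha\simeq x^2$. The quantity $c+\xi^2\dot{\mathcal C}$ equals $\xi z$ plus an average of $\xi\omega/(1+\xi\omega)^2$, so

$$c+\xi^2\dot{\mathcal C}\simeq\xi_0z+x(1-x)=c-x^2 .$$

Thus $b^2\simeq x^2/(c-x^2)$, and (17) gives $\varsigma^2\simeq1$.

A Neumann series in $\ell^\infty$ gives $1-u=\eta\phi^2(\mathrm{MOM}+O(\phi^2))$, with a deterministic error bound. By (15),

$$1-\mathsf m_1\simeq\gamma x,\qquad\mathsf m_2-\mathsf m_1^2\simeq x^2\phi^4\operatorname{Var}(\mathrm{MOM})+\frac{x^2}{c-x^2}.$$

The first relation is the claim about expected returns. Dividing the second by the square of the first gives the claim about Sharpe ratios. ∎
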